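\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}
\title[Minimax estimation of a regression derivative]{On the Minimax Rate for the Derivative of a Regression Function on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the derivative of a regression function in a Sobolev--Hermite ball of order $s$. The design density is bounded, and the inverse of its $m\times m$ Hermite Gram matrix has norm $O(m^\gamma)$. Comte and Marie obtained the adaptive rate $n^{-2(s-1-\gamma)/(2s+1)}$ for $s>2\gamma+9/4$ and sub-Gaussian errors of known variance, and left its optimality open. We determine the minimax rate, logarithmic factors included, for every $s>3/2$ and every possible $\gamma$. It is faster than theirs by a power of $n$. A single data-driven estimator attains it, and the errors need only have a finite, unknown variance. The same estimator is minimax for each design with two-sided polynomial tail bounds. The selection step rests on an oracle inequality valid in any basis, without a stability assumption.
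\end{abstract}
\maketitle

\section{Introduction}

Let $(X_i,Y_i)_{1\leqslant i\leqslant n}$ be observations from the model
\begin{equation}\label{model}
Y_i=b(X_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\}.
\end{equation}
The $X_i$ are i.i.d.\ with unknown density $f$. The $\varepsilon_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2<\infty$. The function $b$ is of class $C^1$. Our target is $b'$, and the loss is the squared empirical norm $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$.

\subsection{Motivation and earlier work}
On a compact interval where $f$ is bounded above and below, the optimal rate for smoothness $s$ is $n^{-2(s-1)/(2s+1)}$ (Stone \cite{Stone}). No density is bounded below on $\R$. For the estimation of $b$, Comte and Genon-Catalot \cite{CGC} overcame this by working with the Gram matrix $\Psi_m=(\int\varphi_j\varphi_kf)_{j,k\leqslant m}$ of an orthonormal basis, building on Baraud \cite{Baraud} and Cohen {\it et al.} \cite{CDL}.

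Comte and Marie \cite{CM} differentiate the least squares estimator and select its dimension by the method of Goldenshluger and Lepski \cite{GL}. Their main theorem is a risk bound in empirical norm, for sub-Gaussian errors of known variance and under a stability condition on $\Psi_m$. In the Hermite basis, if $f$ is bounded, $\|\Psi_m^{-1}\|_\op\lesssim m^\gamma$ and $b$ has regularity $s>2\gamma+9/4$, it yields the rate
\begin{equation}\label{old}
n^{-2(s-1-\gamma)/(2s+1)}.
\end{equation}
They leave two questions open. The first is whether \eqref{old} is optimal; they mention $n^{-(s-1)/(s+1)}$ as the rate one would expect. The second is whether the factor $\|\Psi_m^{-1}\|_\op$ can be removed from their bound on the norm of differentiation in $\mathbb L^2(f)$.

Later work on derivatives includes kernel ridge regression \cite{LL,HL}, Beta designs on a compact interval \cite{XZY}, and differentiation from perturbed Hermite coefficients \cite{KS}. For ellipsoids in general linear models, Juditsky and Nemirovski \cite{JN} construct nearly minimax linear estimators by convex programming, and Pathak {\it et al.} \cite{PWX} give a variational expression of the minimax risk under a given design law. To our knowledge, neither of the two questions has been answered.

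\subsection{Contributions}
Our main result (Theorems \ref{lower} and \ref{main}) is that, under the design assumptions of \cite{CM}, the minimax risk has order
\begin{equation}\label{rate}
\rho_n=\begin{cases}
n^{-\frac{6s-6+2\gamma}{6s+3+8\gamma}}(\log n)^{\frac{6\gamma(2s-3)}{6s+3+8\gamma}}&\text{if }1/2<\gamma<3/2,\ s>3/2,\\[3pt]
n^{-\frac{3s-3+\gamma}{3(s+1+\gamma)}}(\log n)^{\frac{4\gamma(s-2)}{3(s+1+\gamma)}}&\text{if }\gamma\geqslant3/2,\ s>2,\\[3pt]
n^{-\frac{2s-1}{2s+5}}&\text{if }\gamma\geqslant3/2,\ 3/2<s<2,\\[3pt]
(n^{-1}\log n)^{1/3}&\text{if }\gamma>3/2,\ s=2,\\[3pt]
(n^{-1}\log\log n)^{1/3}&\text{if }\gamma=3/2,\ s=2.
\end{cases}
\end{equation}
No density satisfies the assumptions with $\gamma\leqslant1/2$, and $s>3/2$ is the range in which the ball consists of $C^1$ functions. The rate $\rho_n$ is always polynomially faster than \eqref{old}. We attain it without knowing $s$, $\gamma$, $f$, $\sigma$ or the radius of the ball, and with two moments on the errors.

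If $f(x)\asymp(1+x^2)^{-\gamma}$, the same estimator attains
\begin{equation}\label{rate2}
\overline\rho_n=\begin{cases}
n^{-\frac{2s-2}{2s+1}}&\text{if }3/2<s<3\gamma+1,\\
(n^{-1}\log n)^{\frac{2s-2}{2s+1}}&\text{if }s=3\gamma+1,\\
n^{-\frac{s-1+\gamma}{s+1+\gamma}}&\text{if }s>3\gamma+1,
\end{cases}
\end{equation}
and this is minimax for each such $f$. For instance, let $\gamma=1$ and $s=5$. The exponent is $6/11$ in \eqref{old}, $26/41$ in \eqref{rate}, and $5/7$ for the Cauchy design. The expected rate $n^{-(s-1)/(s+1)}$ is always beaten in \eqref{rate2}. By \eqref{rate}, it is out of reach under the Gram matrix assumption alone when $\gamma\geqslant3/2$ and $s>2$.

As for the second question, the factor $\|\Psi_m^{-1}\|_\op$ can be replaced by its power $2/3$, and by no smaller power (Proposition \ref{bern}).

Section \ref{sdef} defines the estimators and Section \ref{srisk} bounds their risk in any basis. Section \ref{sher} treats the Hermite basis and states the lower bounds. Section \ref{sGL} contains the oracle inequality and the adaptive rates. Section \ref{sconc} concludes, and the proofs are gathered in Section \ref{sproofs}.

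\section{Definition of the estimators}\label{sdef}

Let $(\varphi_j)_{j\geqslant1}$ be an orthonormal basis of $\mathbb L^2$ on an interval, made of $C^1$ functions. We write $\cS_m={\rm span}(\varphi_1,\dots,\varphi_m)$, $t_m$ for the projection of $t$ on $\cS_m$, and $t_m'$ for its derivative. The norms of $\mathbb L^2(dx)$ and $\mathbb L^2(f\,dx)$ are $\|\cdot\|$ and $\|\cdot\|_f$, and
\[
\|t\|_{(s)}^2=\sum_{j\geqslant1}j^s\langle t,\varphi_j\rangle^2,\qquad \mathcal W^s(D)=\{t:\|t\|_{(s)}^2\leqslant D\}.
\]
Inside $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, we identify $t$ with the vector $t(\X)=(t(X_i))_{i\leqslant n}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\E_\X$ is the expectation given the design. Throughout, $n\geqslant3$, $\ell=\log n$ and $J=n^2$.

Given positive weights $w=(w_j)_{j\leqslant J}$, define on $\cS_J$
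\[
|t|_w^2=\sum_{j\leqslant J}w_j\langle t,\varphi_j\rangle^2,\qquad Q_w(t)=\|t'\|_n^2-|t|_w^2 .
\]
For $u\geqslant0$, let $N_w(u)$ be the smallest codimension of a subspace of $\cS_J$ on which $Q_w(t)<u\|t\|_n^2$ for all $t\neq0$. Set
\[
V(w)=\int_0^\infty N_w(u)\,du,\qquad U(w)=\inf\{u\geqslant0:N_w(u)=0\}.
\]
These quantities are computable from $\X$ and nonincreasing in $w$. When $w_j=\delta j^s$, we denote them by $N_s(\delta,u)$, $V_s(\delta)$ and $U_s(\delta)$.

Suppose that $U(w)<\infty$. Then $Q_w$ is negative definite on $\mathcal Z=\{t\in\cS_J:t(\X)=0\}$, so $\cS_J$ is the direct sum of $\mathcal Z$ and its $Q_w$-orthogonal space. The latter has a basis $(e_i)$ which is orthonormal for $\langle\cdot,\cdot\rangle_n$ and orthogonal for $Q_w$. Put $u_i=Q_w(e_i)$ and
\[
\Theta(\mathbf y)=\sum_i(u_i)_+\langle\mathbf y,e_i\rangle_n^2,\qquad\mathbf y\in\R^n .
\]
We estimate $b'$ by the derivative of
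\begin{equation}\label{est}
\widehat b_w=\arg\min_{t\in\cS_J}\big\{\Theta(\Y-t(\X))+|t|_w^2\big\}.
\end{equation}
This is a penalized least squares estimator in which each direction is weighted according to its effect on the derivative. The use of a quadratic form dominating the loss comes from optimal recovery; see Melkman and Micchelli \cite{MM}, and \cite{JN}. We denote by $A_w$ the matrix of $\Y\mapsto\widehat b_w'(\X)$.

\section{Risk bounds}\label{srisk}

The next bound holds for every configuration of the design points.

\begin{proposition}\label{risk}
If $U(w)<\infty$, then $\|A_w\|_F^2\leqslant V(w)$, $\|A_w\|_\op^2\leqslant U(w)$ and
\[
\|A_wb(\X)-b'\|_n\leqslant B_w:=|b_J|_w+U(w)^{1/2}\|b-b_J\|_n+\|b'-b_J'\|_n .
\]
Consequently, $\E_\X\|\widehat b_w'-b'\|_n^2\leqslant B_w^2+\sigma^2V(w)/n$.
\end{proposition}

The last two terms of $B_w$ will be negligible because $J=n^2$. The main bias term $|b_J|_w$ does not depend on the design. In particular, it is not multiplied by the norm of a differentiation matrix, as the bias of $b$ is in \cite{CM}. The design acts through $V(w)$, which can be bounded by counting linear constraints.

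\section{Explicit rates in the Hermite basis}\label{sher}

Here $\varphi_j$ is the Hermite function of degree $j-1$. The ball of \cite{CM} has weights $(j-1)^s$, so $\mathcal W^s(D)$ differs from it only by constants and by a bound on the first coefficient. We consider two classes of densities:
\begin{align*}
\mathcal F_\gamma(K)&=\{f:\ \|f\|_\infty\leqslant K\text{ and }\|\Psi_m^{-1}\|_\op\leqslant Km^\gamma\text{ for all }m\geqslant1\},\\
\mathcal G_\gamma(K)&=\{f:\ K^{-1}\leqslant(1+x^2)^\gamma f(x)\leqslant K\text{ for all }x\in\R\}.
\end{align*}
The first is the class used in \cite{CM}. It is empty for $\gamma\leqslant1/2$ (Lemma \ref{mass}).

\subsection{The norm of differentiation}
Let $\Lambda_m(f)=\sup_{t\in\cS_m\setminus\{0\}}\|t'\|_f^2/\|t\|_f^2$. In \cite{CM} this quantity is written $\|\Delta^{f,1}_{m,m+1}\|_\op^2$ and is bounded by $2m\|f\|_\infty\|\Psi_{m+1}^{-1}\|_\op$.

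\begin{proposition}\label{bern}
There is an absolute constant $C$ such that, for every bounded density $f$ and every $m$,
\[
\Lambda_m(f)\leqslant Cm\big(\|f\|_\infty\|\Psi_m^{-1}\|_\op\big)^{2/3}.
\]
For every $\gamma>1/2$ there are $K,c>0$ and $f\in\mathcal F_\gamma(K)$ such that $\Lambda_m(f)\geqslant c\,m^{1+2\gamma/3}/(\log m)^2$ for all large $m$.
\end{proposition}

\subsection{Order of the variance}

\begin{proposition}\label{var}
Let $s>3/2$ and $\gamma>1/2$. Suppose that $f\in\mathcal F_\gamma(K)$ and $\varrho=\rho_n$, or that $f\in\mathcal G_\gamma(K)$ and $\varrho=\overline\rho_n$. There are $C_0,C,n_0$ and $\alpha\in(0,1)$, depending only on $(s,\gamma,K)$, such that for $n\geqslant n_0$, with probability at least $1-n^{-2}$,
\[
V_s(C_0\varrho)\leqslant Cn\varrho\qquad\text{and}\qquad U_s(C_0\varrho/\ell)\leqslant n^{1-2\alpha}\varrho .
\]
\end{proposition}

The first inequality balances bias and variance in Proposition \ref{risk}. The second one is the reason why adaptation will cost no logarithmic factor.

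\subsection{Lower bounds}
For Gaussian errors with $\sigma>0$, let
\[
\mathcal R_n(f)=\inf_{\widehat g}\sup_{b\in\mathcal W^s(D)}\E\|\widehat g-b'\|_n^2,
\]
where the estimator $\widehat g$ may depend on $f$, $s$, $D$ and $\sigma$.

\begin{theorem}\label{lower}
Let $s>3/2$, $\gamma>1/2$ and $D>0$. The following holds for $n$ large, with $c=c(s,\gamma,K,D,\sigma)>0$ and a constant $K_0$ depending only on $\gamma$.
\begin{itemize}
\item[(i)] If $K\geqslant K_0$, then $\sup_{f\in\mathcal F_\gamma(K)}\mathcal R_n(f)\geqslant c\rho_n$. When $\gamma>3/2$ and $s>2$, this bound is achieved by a density which depends neither on $n$ nor on $s$.
\item[(ii)] For every $f\in\mathcal G_\gamma(K)$, $\mathcal R_n(f)\geqslant c\overline\rho_n$.
\end{itemize}
\end{theorem}

The densities used in (i) have narrow peaks surrounded by nearly empty gaps. A function crossing zero at a peak contributes to the loss through its slope, while its values there are small.

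\section{Adaptation by a Goldenshluger--Lepski rule}\label{sGL}

\subsection{An oracle inequality under two moments}
Consider linear estimators $\mathbf y\mapsto g_k[\mathbf y]$, indexed by a nonempty set $\mathcal K\subset\{1,\dots,n\}$, and tolerances $d_k\geqslant0$. All of these may depend on $\X$. Write $g_k[\mathbf y](\X)=A_k\mathbf y$, let $a_{k,i}$ be the $i$-th column of $A_k$, and assume that $\|A_k\|_\op^2\leqslant n$.

Following an idea of Catoni and Giulini \cite{CG}, we cap the norm of each summand $a_{k,i}Y_i$. Let $Y_i^{(k)}$ be the projection of $Y_i$ on $[-\tau_{k,i},\tau_{k,i}]$, where $\tau_{k,i}=\ell\|A_k\|_\op/|a_{k,i}|$, with $\tau_{k,i}=\infty$ if $a_{k,i}=0$. Set $\widetilde g_k=g_k[\Y^{(k)}]$, $\widehat\Sigma_k=\sum_i|a_{k,i}|^2(Y_i^{(k)})^2$ and
\[
\widehat p_k=d_k+n^{-1/2}\big(3\widehat\Sigma_k^{1/2}+\|A_k\|_F+50\ell^2\|A_k\|_\op\big).
\]
With all indices ranging over $\mathcal K$, we select
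\[
\widehat k\in\arg\min_k\{\widehat B(k)+\widehat p_k\},\qquad \widehat B(k)=\max_{j\geqslant k}\big(\|\widetilde g_k-\widetilde g_j\|_n-\widehat p_j\big)_+ .
\]

\begin{theorem}\label{oracle}
Let $v=\sigma^2+\|b\|_\infty^2$ and $\beta_k=\max_{j\geqslant k}(\|A_jb(\X)-b'\|_n-d_j)_+$. If $\ell\geqslant v$, then for every design
\[
\E_\X\|\widetilde g_{\widehat k}-b'\|_n^2\leqslant C\min_{k\in\mathcal K}\Big\{\beta_k^2+d_k^2+\frac{(1+v)\|A_k\|_F^2+\ell^4\|A_k\|_\op^2}{n}\Big\}+\frac Cn,
\]
where $C$ is an absolute constant.
\end{theorem}

The theorem applies, with $d_m=0$, to the differentiated least squares estimators of \cite{CM}. It requires no exponential moment, no knowledge of $\sigma$, no bound on $f$ and no stability condition. Its variance term is of order at most $m\|A_m\|_\op^2/n$, which is the form of the one in \cite{CM}, as soon as $m\geqslant\ell^4$. To reach the minimax rates, we apply it to the estimators \eqref{est}.

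\subsection{The final estimator}
For $1\leqslant k\leqslant\lceil\ell^2\rceil$, put
\[
r_k=\frac{\lceil\ell^2\rceil-k}{\ell},\qquad w^{(k)}_j=\frac{\log(ej)}{\ell}\,j^{r_k}.
\]
The factor $\log(ej)/\ell$ takes care of the unknown radius. Let $\delta_k$ be the smallest $\delta\in[1/n,1]$ of the form $2^{-i}$ such that
\begin{equation}\label{bal}
V(\delta w^{(k)})+\ell^4U(\delta w^{(k)})\leqslant n\delta,
\end{equation}
and let $\mathcal K$ be the set of $k$ for which it exists. We take for $g_k$ the derivative of \eqref{est} with $w=\delta_kw^{(k)}$, and $d_k=\delta_k^{1/2}$. Our estimator is $\widehat b'=\widetilde g_{\widehat k}$, with $\widehat b'=0$ if $\mathcal K$ is empty. It depends only on the data and on the basis.

\begin{corollary}\label{cor}
Consider any basis. Let $s>0$, $D\geqslant1$, $b\in\mathcal W^s(D)$, $c_D=e^{-2(D+1)}$, $\alpha\in(0,1)$ and $\delta\in[1/n,1]$. If $n\geqslant n_0(s,D)$ and $\ell\geqslant v$, then for every design such that
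\begin{equation}\label{cond}
V_s(c_D\alpha\delta)+(n^\alpha+\ell^4)\,U_s(c_D\delta/\ell)\leqslant n\delta,
\end{equation}
we have, with an absolute constant $C$,
\[
\E_\X\|\widehat b'-b'\|_n^2\leqslant C\big((1+v)\delta+n\|b-b_J\|_n^2+\|b'-b_J'\|_n^2\big).
\]
\end{corollary}

\begin{theorem}\label{main}
Let $\widehat b'$ be computed in the Hermite basis. Let $s>3/2$, $\gamma>1/2$ and $K,D,\overline\sigma>0$. There are $C$ and $n_0$, depending only on these five numbers, such that for $n\geqslant n_0$ and every centered error law with $\sigma\leqslant\overline\sigma$,
\[
\sup_{b\in\mathcal W^s(D)}\E\|\widehat b'-b'\|_n^2\leqslant
\begin{cases}C\rho_n&\text{for all }f\in\mathcal F_\gamma(K),\\ C\overline\rho_n&\text{for all }f\in\mathcal G_\gamma(K).\end{cases}
\]
\end{theorem}

By Theorem \ref{lower}, both rates are optimal.

\section{Concluding remarks}\label{sconc}

Under a growth condition on $\|\Psi_m^{-1}\|_\op$ alone, some loss with respect to Stone's rate is unavoidable, and \eqref{rate} gives its exact size. The comparison with \eqref{rate2} shows that the worst case comes from local irregularity of the design. Regular tails cost nothing as long as $s<3\gamma+1$.

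Like the main theorem of \cite{CM}, our results concern the empirical norm. The constants in the penalty and the dimension $J$ were chosen for the proofs, and we have not calibrated them numerically. Higher derivatives and the Laguerre basis are natural next cases.

\section{Proofs}\label{sproofs}

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on the fixed parameters of the statement being proved.

\subsection{Proof of Proposition \ref{risk}}
Any $t\in\cS_J$ can be written $t=z+\sum_i\langle t,e_i\rangle_ne_i$ with $z\in\mathcal Z$, and
\[
Q_w(t)-u\|t\|_n^2=Q_w(z)+\sum_i(u_i-u)\langle t,e_i\rangle_n^2 .
\]
Hence $N_w(u)=\#\{i:u_i\geqslant u\}$, $V(w)=\sum_i(u_i)_+$ and $U(w)=\max_i(u_i)_+$. Taking $u=0$ also gives
\[
\|t'\|_n^2\leqslant\Xi(t):=\Theta(t(\X))+|t|_w^2 .
\]
We use the same symbols for the associated bilinear forms. The minimizer $\widehat t$ in \eqref{est} with data $\mathbf y$ satisfies $\Xi(\widehat t,g)=\Theta(\mathbf y,g(\X))$ for all $g\in\cS_J$. With $g=\widehat t$, the Cauchy--Schwarz inequality gives $\Xi(\widehat t\,)\leqslant\Theta(\mathbf y)$. Thus $\|A_w\mathbf y\|_n^2\leqslant\Theta(\mathbf y)$, which proves the two bounds on $A_w$.

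If $\mathbf y=b_J(\X)$ and $g=\widehat t-b_J$, the same equation gives $\Xi(g)\leqslant|b_J|_w|g|_w$. So $\|g'\|_n\leqslant\Xi(g)^{1/2}\leqslant|b_J|_w$. The triangle inequality and the bias-variance decomposition finish the proof. \qed

\subsection{Local inequalities}
Until the end of Section \ref{plower}, the basis is the Hermite one. We use the classical relations $(x-\partial)\varphi_j=\sqrt{2j}\,\varphi_{j+1}$ and $(x+\partial)\varphi_{j+1}=\sqrt{2j}\,\varphi_j$, with $(x+\partial)\varphi_1=0$. They imply
\begin{equation}\label{ladder}
\|xt\|^2+\|t'\|^2\leqslant2\|t\|_{(1)}^2,\qquad \|t\|_{(k)}\leqslant\|(x-\partial)^kt\|\quad(k\in\mathbb N).
\end{equation}
They also give $\|t\|_{H^s(\R)}+\|(1+|x|)^st\|\leqslant C\|t\|_{(s)}$ for integer $s$, hence for all $s\geqslant0$ by interpolation.

Fix $s>3/2$ and let $q=\lceil s\rceil$. Let $\mathcal E_I(t)$ be the squared Sobolev--Slobodeckij seminorm of order $s$ on an interval $I$. For any family of non-overlapping intervals,
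\begin{equation}\label{add}
\sum_I\mathcal E_I(t)+\big\||x|^st\big\|^2\leqslant C\|t\|_{(s)}^2 .
\end{equation}
Define
\[
M_I(t)=\sup_I(t')^2+\sup\sum_i(\osc_{I_i}t')^2,
\]
where the second supremum is over finite families of non-overlapping subintervals $I_i$ of $I$.

\begin{lemma}\label{local}
Let $I$ have length $h$, and let $x_1,\dots,x_q\in I$ be $h/(2q)$-separated. Then
\begin{equation}\label{l1}
M_I(t)\leqslant C\Big(h^{-2}\sum_it(x_i)^2+h^{2s-3}\mathcal E_I(t)\Big).
\end{equation}
If a finite measure $\mu$ on $I$ gives mass at least $\pi>0$ to each of the $2q$ equal subintervals of $I$, then
\begin{equation}\label{l2}
M_I(t)\leqslant C\Big(h^{-2}\pi^{-1}\int_It^2d\mu+h^{2s-3}\mathcal E_I(t)\Big).
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $I=[0,1]$. Let $a=\min(s-1,1)>1/2$. The rescaled Sobolev inequality reads $(\osc_{I_i}t')^2\leqslant C|I_i|^{2a-1}|t'|^2_{H^a(I_i)}$. Summing over $i$ gives $M_I(t)\leqslant C\|t\|^2_{H^s(I)}$.

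By the Bramble--Hilbert lemma (see \cite{DS} for non-integer $s$), some polynomial $T$ of degree less than $q$ satisfies $\|t-T\|_{H^s(I)}^2\leqslant C\mathcal E_I(t)$. By Lagrange interpolation and the Sobolev embedding,
\[
\|T\|^2_{H^s(I)}\leqslant C\sum_iT(x_i)^2\leqslant C\sum_it(x_i)^2+C\mathcal E_I(t).
\]
This proves \eqref{l1}. For \eqref{l2}, average each $x_i$ with respect to $\mu$ over the subinterval of rank $2i$.
\end{proof}

The next inequality is the source of the exponents $1/3$ and $2/3$. It needs no lower bound on the measure.

\begin{lemma}\label{key}
Let $p,L>0$, and let $\mu$ be a measure such that $\mu((x-4p,x+4p))\leqslant Lp$ for all $x$. For every bounded interval $I$ and every $t\in C^1(\R)$,
\[
\int_I(t')^2d\mu\leqslant p^{-2}\int_It^2d\mu+4Lp\,M_I(t).
\]
\end{lemma}

\begin{proof}
It suffices to bound the integral over the compact set $S=\{x\in\overline I:|t(x)|\leqslant p|t'(x)|\}$. Pick a maximizer of $|t'|$ on $S$, remove from $S$ the open interval of radius $4p$ around it, and repeat until nothing is left. This produces $4p$-separated points $x_1<\dots<x_r$ of $S$ such that
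\[
\int_S(t')^2d\mu\leqslant Lp\sum_it'(x_i)^2 .
\]
Let $m_i=\max(|t'(x_i)|,|t'(x_{i+1})|)$. By the mean value theorem, at some point of $[x_i,x_{i+1}]$ we have $|t'|\leqslant(|t(x_i)|+|t(x_{i+1})|)/(4p)\leqslant m_i/2$. Hence $m_i\leqslant2\osc_{[x_i,x_{i+1}]}t'$, and $\sum_it'(x_i)^2\leqslant4M_I(t)$.
\end{proof}

We call the intervals $[zh,(z+1)h)$, $z\in\mathbb Z$, the $h$-cells, and we write $M_h(t)$ for the sum of $M_I(t)$ over them. By \eqref{add} and \eqref{l2} with Lebesgue measure,
\begin{equation}\label{M0}
M_h(t)\leqslant C\big(h^{-3}\|t\|^2+h^{2s-3}\|t\|_{(s)}^2\big).
\end{equation}
In the same way, the $h$-cells contained in $\{|x|\geqslant1/h\}$ satisfy
\begin{equation}\label{far}
\sum_{I\subset\{|x|\geqslant1/h\}}M_I(t)\leqslant Ch^{2s-3}\|t\|_{(s)}^2 .
\end{equation}

\subsection{Two lemmas on the class $\mathcal F_\gamma(K)$}
For $0<h\leqslant1$, put
\[
\lambda_h=\log(e/h),\qquad\eta_h=(h/\lambda_h)^{2\gamma},
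\]
and let $\mathcal D=\{2^{-i}:i\geqslant0\}$. The two lemmas show that $\eta_h$ is the lowest level that the density can have on a gap of length $h$.

\begin{lemma}\label{mass}
Let $\gamma>0$ and $f\in\mathcal F_\gamma(K)$. Every interval $I\subset[-1/h,1/h]$ of length $h\leqslant1$ satisfies $\int_If\geqslant ch\eta_h$. In particular, $\gamma>1/2$.
\end{lemma}

\begin{proof}
We use a cutoff function of Ehrenpreis type. Let $k=\lceil C_1\lambda_h\rceil$. Let $\chi$ be the indicator of the middle half of $I$, convolved $k$ times with the uniform density on $[-h/(8k),h/(8k)]$. Then $0\leqslant\chi\leqslant\mathbf 1_I$, $\chi=1$ on the middle quarter of $I$, and $\|\chi^{(j)}\|\leqslant(8k/h)^j\sqrt h$ for $j\leqslant k$.

Leibniz's rule gives $(x-\partial)^k\chi=\sum_j\binom kj(-1)^jHe_{k-j}\,\chi^{(j)}$. Here $He_r(x)=\E(x+\mathrm iZ)^r$ with $Z$ standard normal, so that $|He_r(x)|\leqslant(|x|+\sqrt r)^r$. By \eqref{ladder},
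\[
\|\chi\|_{(k)}\leqslant(1/h+\sqrt k+8k/h)^k\sqrt h\leqslant(10k/h)^k\sqrt h .
\]
With $m=\lceil(10ek/h)^2\rceil$, it follows that
\begin{equation}\label{cut}
\|\chi-\chi_m\|_{(r)}\leqslant m^{r/2}e^{-k}\sqrt h\qquad(0\leqslant r\leqslant k).
\end{equation}
Choose $C_1=C_1(\gamma,K)$ so large that $e^{-k}\leqslant1/4$ and $\sqrt Ke^{-k}\leqslant(Km^\gamma)^{-1/2}/8$ for all $h\leqslant1$. As $\|\chi\|\geqslant\sqrt h/2$,
\[
\Big(\int_If\Big)^{1/2}\geqslant\|\chi\|_f\geqslant(Km^\gamma)^{-1/2}\|\chi_m\|-\sqrt K\|\chi-\chi_m\|\geqslant\tfrac18(Km^\gamma)^{-1/2}\sqrt h .
\]
This is the first claim, since $m\asymp(\lambda_h/h)^2$. If $\gamma\leqslant1/2$, it gives mass at least $c/\lambda_h$ to $[1/(2h),1/h]$ for each $h\in\mathcal D\setminus\{1\}$. These masses are not summable, which is a contradiction.
\end{proof}

Conversely, let $\gamma>1/2$ and $\mathcal H\subset\mathcal D\cap(0,\overline h]$. For each $h\in\mathcal H$, choose an integer $\nu_h\leqslant h^{-2}$ and a width $\pi_h\in(0,h/4]$, in such a way that $\sum_h\nu_h\pi_h\leqslant2$. Mark $\nu_h$ of the $h$-cells contained in $[1/h,2/h)$. On a marked $h$-cell, set
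\[
g=\begin{cases}1&\text{on the central interval of length $\pi_h$ (the peak)},\\ \eta_h&\text{on the rest of the middle half},\\ h^{\gamma+1/2}&\text{on the two outer quarters}.\end{cases}
\]
Outside the marked cells, set $g(x)=(1+x^2)^{-\gamma}$.

\begin{lemma}\label{design}
There are $\overline h$ and $K_0$, depending only on $\gamma$, such that $K_0^{-1}\leqslant\int g\leqslant K_0$ and $f=g/\int g$ belongs to $\mathcal F_\gamma(K_0)$.
\end{lemma}

\begin{proof}
We have $g\leqslant1$, and no cell of $\R_-$ is marked. The marked cells carry a mass at most $2+\sum_{h\in\mathcal D}h^{\gamma-1/2}$. It remains to prove that $\|t\|^2\leqslant Cm^\gamma\int t^2g$ for $t\in\cS_m$. The argument is a local version of those used for thick sets in \cite{Kov,BJP}. By \eqref{ladder},
\begin{equation}\label{conc}
\int_{|x|\leqslant2\sqrt m}t^2\geqslant\tfrac12\|t\|^2,\qquad\|t^{(k)}\|^2\leqslant(2(m+k))^k\|t\|^2 .
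\end{equation}
Let $\kappa>0$ be a small constant, and call $h\in\mathcal H$ critical if $1/2\leqslant h\sqrt m<\kappa\lambda_h$. If a marked cell of non-critical length $h$ meets $[-2\sqrt m,2\sqrt m]$, then $g\geqslant\eta_h\geqslant\kappa^{2\gamma}m^{-\gamma}$ on this cell. So $g\geqslant cm^{-\gamma}$ on $[-2\sqrt m,2\sqrt m]$, outside the marked cells of critical length.

Let $I$ be a marked cell of critical length $h$, and let $I_0$ be its left quarter. Polynomials of degree less than $k$ satisfy $\int_IT^2\leqslant C^k\int_{I_0}T^2$, as one sees by expanding $T$ in the Legendre basis of $I_0$. By Young's inequality, the remainder of order $k$ in Taylor's formula at the left end of $I$ has $\mathbb L^2(I)$-norm at most $(h^k/k!)\|t^{(k)}\|_{\mathbb L^2(I)}$. Hence, for an absolute constant $C_2>1$ and all $k\geqslant1$,
\[
\int_It^2\leqslant C_2^k\int_{I_0}t^2+C_2^k(h/k)^{2k}\int_I(t^{(k)})^2 .
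\]
Take $k=\lceil\kappa'\lambda_h\rceil$ with $\kappa'=(\gamma-1/2)/\log C_2$. Then $C_2^k\leqslant Ch^{1/2-\gamma}$. So the first term is at most $Ch^{-2\gamma}\int_It^2g\leqslant Cm^\gamma\int_It^2g$. By \eqref{conc}, the second terms, summed over the marked $h$-cells, are at most
\[
\big(2C_2h^2(m+k)/k^2\big)^k\|t\|^2\leqslant\big(2C_2((\kappa/\kappa')^2+\overline h^2)\big)^k\|t\|^2\leqslant2^{-\kappa'\lambda_h}\|t\|^2
\]
if $\kappa$ and $\overline h$ are small. Decreasing $\overline h$, we may assume that $\sum_{h\in\mathcal D,h\leqslant\overline h}2^{-\kappa'\lambda_h}\leqslant1/4$. Then $\frac12\|t\|^2\leqslant Cm^\gamma\int t^2g+\frac14\|t\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{bern}}
Let $t\in\cS_m$. Inequality \eqref{M0} with $s=2$ and $h=m^{-1/2}$ gives $M_h(t)\leqslant Cm^{3/2}\|t\|^2$. By Lemma \ref{key} with $L=8\|f\|_\infty$, for every $p>0$,
\[
\|t'\|_f^2\leqslant\big(p^{-2}+Cp\,m^{3/2}\|f\|_\infty\|\Psi_m^{-1}\|_\op\big)\|t\|_f^2 .
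\]
Optimizing in $p$ gives the upper bound.

For the lower bound, apply Lemma \ref{design} with all sufficiently small $h\in\mathcal D$, $\nu_h=1$ and $\pi_h=h\eta_h^{1/3}$. Let $x_h$ be the center of the marked $h$-cell. Build $\chi$ and $m\asymp(\lambda_h/h)^2$ as in the proof of Lemma \ref{mass}, for the middle half of this cell. For small $h$, $\chi=1$ on the peak. So $\phi=(x-x_h)\chi$ satisfies
\[
\|\phi\|_f^2\leqslant C(\pi_h^3+h^3\eta_h)\leqslant C\pi_h^3,\qquad\|\phi'\|_f^2\geqslant c\pi_h .
\]
The function $t=(x-x_h)\chi_m$ lies in $\cS_{m+1}$. By \eqref{cut}, if $C_1$ is large enough,
\[
\|t-\phi\|+\|t'-\phi'\|\leqslant Ch^{-1}\|\chi-\chi_m\|_{(2)}\leqslant\pi_h^2 .
\]
Therefore $\Lambda_{m+1}(f)\geqslant c\pi_h^{-2}\asymp m^{1+2\gamma/3}/(\log m)^2$. The bound extends to all large $m$, because $\Lambda_m(f)$ is nondecreasing and consecutive values of $m$ in this construction have bounded ratios. \qed

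\subsection{Proof of Proposition \ref{var}}\label{pvar}
Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. We work on the event where, for all intervals $I$,
\begin{equation}\label{Omega}
P_n(I)\leqslant2P(I)+C\ell/n\qquad\text{and}\qquad P(I)\leqslant2P_n(I)+C\ell/n .
\end{equation}
For a large absolute $C$, its probability is at least $1-n^{-2}$. Indeed, Bernstein's inequality and a union bound handle the at most $n^2$ intervals whose ends are quantiles of $P$ of order $i/n$. Any other interval lies between two of these (the smaller may be empty) whose masses differ by at most $2/n$.

We shall repeatedly use the following observation. If $\|t'\|_n^2\leqslant u\|t\|_n^2+C\delta\|t\|_{(s)}^2$ under $r$ linear constraints on $t\in\cS_J$, then $N_s(C_0\delta,u)\leqslant r$ for $C_0>C$. We write $N(u)=N_s(C_0\delta,u)$, with $C_0$ large.

\medskip\noindent{\bf The class $\mathcal F_\gamma(K)$.}

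\emph{Step 1: the scales.} Let $\delta\in[\rho_n/\ell,\rho_n]$. For $0<h\leqslant1$, put $p_h=\delta h^{3-2s}$, which decreases in $h$ and is at least $\delta$. Define $h_0$, $h_*$ and $p_*$ by
\[
p_{h_0}=h_0^2,\qquad p_*=p_{h_*}=h_*\eta_{h_*}^{1/3}.
\]
Thus $\delta=h_0^{2s-1}=h_*^{2s-2}\eta_{h_*}^{1/3}$, and
\begin{equation}\label{ratio}
(h_0/h_*)^{2s-1}=p_*/h_*^2=h_*^{2\gamma/3-1}\lambda_{h_*}^{-2\gamma/3}.
\end{equation}
This ratio tends to $\infty$ if $\gamma<3/2$, and to $0$ otherwise. Set
\[
\Gamma(\delta)=p_*^{-3}\quad\text{if }\gamma<3/2,\qquad\Gamma(\delta)=\sum_{h\in\mathcal D\cap[h_0,h_*]}h^{-2}p_h^{-2}\quad\text{if }\gamma\geqslant3/2 .
\]
The summands equal $\delta^{-2}h^{4s-8}$. So the sum has order $h_*^{-2}p_*^{-2}$ if $s>2$, $\delta^{-6/(2s-1)}$ if $s<2$, and $\delta^{-2}\log(h_*/h_0)$ if $s=2$.

In the first two cases of \eqref{rate}, the relation $\Gamma(\delta)\asymp n\delta$ reads $nh_*^{2s+1}\eta_{h_*}^{4/3}\asymp1$ and $nh_*^{2s+2}\eta_{h_*}\asymp1$ respectively. Solving with $\lambda_{h_*}\asymp\ell$, and using \eqref{ratio} when $s=2$, we find in all five cases
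\begin{equation}\label{fix}
\Gamma(\rho_n)\asymp n\rho_n .
\end{equation}
Over the whole range of $\delta$ and for $n$ large,
\begin{equation}\label{room}
h_*\leqslant n^{-c},\qquad\Gamma(\delta)\leqslant\ell^Cn\delta,\qquad n\delta\geqslant n^c,\qquad nh_*\eta_{h_*}\geqslant n^c .
\end{equation}
The last inequality follows from the first two. Indeed, $\Gamma(\delta)h_*\eta_{h_*}/\delta$ equals $h_*^{-2}/\delta$ if $\gamma<3/2$, and is at least $ch_*^{-2s-1}$ otherwise.

\emph{Step 2: two bounds on $M_h$.} If $t\perp\varphi_j$ for all $j\leqslant h^{-2}$, then $\|t\|^2\leqslant h^{2s}\|t\|_{(s)}^2$. By \eqref{M0},
\begin{equation}\label{M1}
p_hM_h(t)\leqslant C\delta\|t\|_{(s)}^2\qquad\text{under at most $h^{-2}$ constraints.}
\end{equation}
Now let $h_*\leqslant h\leqslant1$. An $h$-cell meeting $[-1/h,1/h]$ lies in $[-2/h,2/h]$. By Lemma \ref{mass} at length $h/(2q)$, together with \eqref{Omega} and \eqref{room}, each of its $2q$ subintervals has $P_n$-mass at least $ch\eta_h$. We apply \eqref{l2} to these cells and \eqref{far} to the others. For all $t$, this gives
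\begin{equation}\label{M2}
p_hM_h(t)\leqslant Cp_hh^{-3}\eta_h^{-1}\|t\|_n^2+C\delta\|t\|_{(s)}^2 .
\end{equation}

\emph{Step 3: two bounds on the loss.} Since $f\leqslant K$ and $p_h\geqslant\ell/n$, Lemma \ref{key} applies to $P_n$ with $p=p_h$ and $L=C$. So, for all $t$,
\begin{equation}\label{L1}
\|t'\|_n^2\leqslant p_h^{-2}\|t\|_n^2+Cp_hM_h(t).
\end{equation}
Next, the $h$-cells with $P(I)\leqslant p_h$ contribute at most $Cp_hM_h(t)$ to $\|t'\|_n^2$. Cut every other $h$-cell into $\lceil P(I)/p_h\rceil$ intervals of equal $P$-mass, in the manner of Birman and Solomyak \cite{BS}. There are at most $2/p_h$ such pieces $I'$ in total, and $P_n(I')\leqslant Cp_h$. Require $t$ to vanish at $q$ equally spaced points of each piece. By \eqref{l1}, $I'$ then contributes at most $Cp_hh^{2s-3}\mathcal E_{I'}(t)=C\delta\mathcal E_{I'}(t)$. Hence
\begin{equation}\label{L2}
\|t'\|_n^2\leqslant Cp_hM_h(t)+C\delta\|t\|_{(s)}^2\qquad\text{under at most $2q/p_h$ constraints.}
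\end{equation}

\emph{Step 4: counting.} Let $\overline u_h=C_3p_hh^{-3}\eta_h^{-1}$ with $C_3$ large, so that $\overline u_{h_*}=C_3p_*^{-2}$. Combining each of \eqref{L1} and \eqref{L2} with \eqref{M1}, and then with \eqref{M2}, we obtain
\begin{align}
N(p_h^{-2})&\leqslant h^{-2},& N(0)&\leqslant h^{-2}+2q/p_h&&(0<h\leqslant1),\label{N1}\\
N(\overline u_{h_*})&=0,& N(\overline u_h)&\leqslant2q/p_h&&(h_*\leqslant h\leqslant1).\label{N2}
\end{align}

Suppose that $\gamma<3/2$. We split $\int N$ at the points $\overline u_h$ with $h=2^ih_*\leqslant1$. Consecutive points have bounded ratios, and the smallest is $O(\delta)$. Also $N(0)\leqslant1+2q/\delta$. By \eqref{N2},
\[
V_s(C_0\delta)\lesssim1+\sum_{h=2^ih_*\leqslant1}h^{-3}\eta_h^{-1}\lesssim h_*^{-3}\eta_{h_*}^{-1}=\Gamma(\delta).
\]

Suppose that $\gamma\geqslant3/2$. We split $\int N$ at the points $p_h^{-2}$ with $h\in\mathcal D\cap[h_0,h_*]$. The smallest has order $h_0^{-4}$ and the largest has order $\overline u_{h_*}$. By \eqref{N1}, $N(0)\leqslant Ch_0^{-2}$ and
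\[
V_s(C_0\delta)\lesssim h_0^{-6}+\sum_{h\in\mathcal D\cap[h_0,h_*]}h^{-2}p_h^{-2}\lesssim\Gamma(\delta).
\]

In both cases $U_s(C_0\delta)\leqslant C_3p_*^{-2}\lesssim h_*\Gamma(\delta)$. The result follows from \eqref{fix} with $\delta=\rho_n$, and from \eqref{room} with $\delta=\rho_n/\ell$.

\medskip\noindent{\bf The class $\mathcal G_\gamma(K)$.}
Let $\delta\in[\overline\rho_n/\ell,\overline\rho_n]$, so that $n\delta\geqslant n^c$. Put $R=\lceil\delta^{-1/(2s-2+2\gamma)}\rceil$. For integers $-R\leqslant z<R$, put
\[
f_z=(1+|z|)^{-2\gamma},\qquad m_z=\lceil(f_z/\delta)^{1/(2s-2)}\rceil .
\]
Then $m_z\gtrsim R$ and $f_z\asymp\delta m_z^{2s-2}$. Cut $[z,z+1)$ into $m_z$ equal cells. Each cell $I$, and each of its $2q$ subintervals, has $P$-mass of order $f_z/m_z\gtrsim\delta$. By \eqref{Omega}, their $P_n$-masses have the same order. So \eqref{l2} gives
\[
\int_I(t')^2dP_n\leqslant Cm_z^2\int_It^2dP_n+C\delta\mathcal E_I(t).
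\]
By \eqref{l1}, the first term on the right can be dropped under $q$ constraints.

The $(1/R)$-cells outside $[-R,R)$ have $P_n$-mass at most $C(R^{-2\gamma-1}+\ell/n)\leqslant C\delta R^{2s-3}$. By \eqref{far}, they contribute at most $C\delta\|t\|_{(s)}^2$. Therefore $N(u)\leqslant q\sum_zm_z\mathbf 1\{Cm_z^2>u\}$, and
\[
V_s(C_0\delta)\lesssim\overline\Gamma(\delta):=\sum_zm_z^3\asymp\delta^{-\frac3{2s-2}}\sum_{z=1}^Rz^{-\frac{3\gamma}{s-1}},\qquad U_s(C_0\delta)\lesssim m_0^2\leqslant\overline\Gamma(\delta)/m_0 .
\]
Evaluating the sum in the three cases of \eqref{rate2} gives $\overline\Gamma(\overline\rho_n)\asymp n\overline\rho_n$. Moreover, $\overline\Gamma(\delta)\leqslant\ell^Cn\delta$ and $m_0\geqslant n^c$. We conclude as before. \qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}
We use Assouad's method. Fix a smooth function $\psi$ supported in $(-1/4,1/4)$, with $|\psi(x)|\leqslant|x|$ everywhere and $\psi(x)=x$ on $[-1/8,1/8]$.

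\begin{lemma}\label{assouad}
Consider finitely many bumps $\phi_i(x)=\theta_ih_i\psi((x-x_i)/h_i)$ with disjoint supports, $h_i\leqslant1$ and $|x_i|\leqslant L/h_i$. There is $c_1=c_1(s,D,\sigma,L)>0$ such that, if
\[
\sum_i\theta_i^2h_i^{3-2s}\leqslant c_1\qquad\text{and}\qquad n\|\phi_i\|_f^2\leqslant\sigma^2\ \text{ for all }i,
\]
then $\mathcal R_n(f)\geqslant c\sum_i\|\phi_i'\|_f^2$, with an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Let $b=\sum_i\xi_i\phi_i$, with independent uniform signs $\xi_i$. We first check that $b\in\mathcal W^s(D)$. Fix an integer $k>s$. We have $\|\phi_i\|^2\leqslant\theta_i^2h_i^3$ and $\|(x-\partial)^k\phi_i\|^2\leqslant C\theta_i^2h_i^{3-2k}$. For $a\in\{1,2,4,\dots\}$, use the first bound for the bumps with $ah_i\leqslant1$. For the others, use the second bound and \eqref{ladder}. As the supports are disjoint,
\[
\sum_{a^2\leqslant j<4a^2}\langle b,\varphi_j\rangle^2\leqslant C\sum_i\theta_i^2h_i^3\min\{1,(ah_i)^{-2k}\}.
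\]
Multiplying by $(2a)^{2s}$ and summing over $a$ gives $\|b\|_{(s)}^2\leqslant Cc_1\leqslant D$ for small $c_1$. We may also assume that $\|\phi_i\|_\infty^2\leqslant\theta_i^2\leqslant c_1\leqslant\sigma^2$.

Given $\X$, the sign $\xi_i$ affects only the observations in the support of $\phi_i$. Let $q_\pm$ be their two possible densities, and let $G$ be the standard normal tail function. The mean posterior variance of $\xi_i$ is
\[
\int\frac{2q_+q_-}{q_++q_-}\geqslant\int\min(q_+,q_-)=2G(|\phi_i(\X)|/\sigma).
\]
By exchangeability of the design points, the Bayes risk is at least
\[
2\sum_i\E\big[\phi_i'(X_1)^2\,G(|\phi_i(\X)|/\sigma)\big].
\]
Given $X_1$, Markov's inequality shows that $|\phi_i(\X)|^2\leqslant3\sigma^2$ with probability at least $1/2$. The lemma follows with $c=G(\sqrt3)$.
\end{proof}

\noindent{\bf Proof of (i).} We use the notation of Section \ref{pvar} with $\delta=\rho_n$, and apply Lemma \ref{design} with $\pi_h=p_h$.
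\begin{itemize}
\item If $\gamma<3/2$, let $\mathcal H$ consist of the largest $h\in\mathcal D$ with $h\leqslant h_*$, and let $\nu_h=\lfloor1/p_h\rfloor$. Here $p_h\asymp p_*$, $p_*/h_*\to0$ and $p_*/h_*^2\to\infty$.
\item If $\gamma\geqslant3/2$, let $\mathcal H=\mathcal D\cap[h_0,h_*]$ and $\nu_h=h^{-2}$. Here $p_h=h^2(h_0/h)^{2s-1}$, so $p_h\leqslant h^2$ and $\sum_h\nu_hp_h\leqslant2$.
\end{itemize}
In both cases the conditions of Lemma \ref{design} hold for $n$ large, and $\sum_h\nu_hp_h^{-2}\asymp\Gamma(\delta)\asymp n\delta$.

At the center of each marked $h$-cell, place a bump $\phi$ of width parameter $h$, with $\theta^2=c_2/(np_h^3)$. Since $h\leqslant h_*$, we have $h^3\eta_h\leqslant p_h^3$. Hence
\[
\|\phi\|_f^2\leqslant C\theta^2(p_h^3+h^3\eta_h)\leqslant\frac{Cc_2}n,\qquad\|\phi'\|_f^2\geqslant c\theta^2p_h=\frac{cc_2}{np_h^2}.
\]
Moreover, $\sum_i\theta_i^2h_i^{3-2s}=c_2(n\delta)^{-1}\sum_h\nu_hp_h^{-2}\leqslant Cc_2$. For $c_2$ small, Lemma \ref{assouad} gives $\mathcal R_n(f)\gtrsim\Gamma(\delta)/n\asymp\rho_n$.

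If $\gamma>3/2$, the series $\sum_{h\in\mathcal D}h^{-1}\eta_h^{1/3}$ converges. So we may use all sufficiently small $h\in\mathcal D$ at once, with $\nu_h=h^{-2}$ and $\pi_h=h\eta_h^{1/3}$. This density depends only on $\gamma$. Place the bumps only at the largest dyadic $h\leqslant h_*$, where $\pi_h\asymp p_h\asymp p_*$. The same computation gives $\mathcal R_n(f)\gtrsim h_*^{-2}p_*^{-2}/n$, which has order $\rho_n$ when $s>2$.

\medskip\noindent{\bf Proof of (ii).} Let $\delta=\overline\rho_n$. For $-R\leqslant z<R$, place a bump of width parameter $1/m_z$ at the center of each of the $m_z$ cells of $[z,z+1)$, with $\theta^2=c_2m_z^3/(nf_z)$. The centers satisfy $|x_i|\leqslant R\lesssim m_z$. We have $\|\phi\|_f^2\leqslant Cc_2/n$ and $\|\phi'\|_f^2\geqslant cc_2m_z^2/n$. Finally,
\[
\sum_i\theta_i^2h_i^{3-2s}=\frac{c_2}n\sum_z\frac{m_z^{2s+1}}{f_z}\asymp\frac{c_2\overline\Gamma(\delta)}{n\delta}\asymp c_2 .
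\]
For $c_2$ small, Lemma \ref{assouad} gives $\mathcal R_n(f)\gtrsim\overline\Gamma(\delta)/n\asymp\overline\rho_n$. \qed

\subsection{Proof of Theorem \ref{oracle}}
We argue conditionally on $\X$. Fix $k$ and drop it from the notation. We may assume that $A\neq0$. Since $(|y|-\tau)_+\leqslant y^2/(4\tau)$ and $\E_\X Y_i^2\leqslant v\leqslant\ell$,
\begin{equation}\label{tb}
\big|A\big(\E_\X\Y^{(k)}-b(\X)\big)\big|^2\leqslant\|A\|_\op^2\sum_i\frac{v^2}{16\tau_i^2}\leqslant\|A\|_F^2 .
\end{equation}

We use Talagrand's inequality in the form of Klein and Rio \cite[Theorem 1.1]{KR}. Let $Z$ be a countable supremum of sums of independent centered variables bounded by $H$, each sum having variance at most $\omega$. Then
\[
\mathbb P(Z\geqslant\E Z+x)\leqslant\exp\big(-x^2/(2\omega+4H\E Z+3Hx)\big).
\]
In particular, $Z\leqslant2\E Z+\sqrt{2\omega y}+4Hy$ with probability at least $1-e^{-y}$. We apply this to $Z_k=|A(\Y^{(k)}-\E_\X\Y^{(k)})|$, with $H=2\ell\|A\|_\op$, $\omega=\ell\|A\|_\op^2$ and $y=5\ell$. Note that $(\E_\X Z_k)^2\leqslant\Sigma:=\E_\X\widehat\Sigma\leqslant v\|A\|_F^2$.

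The summands of $\widehat\Sigma$ lie in $[0,\ell^2\|A\|_\op^2]$. By the lower tail bound for sums of nonnegative variables, $\widehat\Sigma\geqslant\Sigma-(2y\ell^2\|A\|_\op^2\Sigma)^{1/2}$ with probability at least $1-e^{-y}$. This implies $\Sigma\leqslant2\widehat\Sigma+10\ell^3\|A\|_\op^2$. As $40+3\sqrt{10}<50$, we get
\[
\mathbb P_\X\big(Z_k>3\widehat\Sigma_k^{1/2}+50\ell^2\|A_k\|_\op\big)\leqslant2n^{-5}.
\]
Let $\zeta=n^{-1/2}\max_k(Z_k-3\widehat\Sigma_k^{1/2}-50\ell^2\|A_k\|_\op)_+$. We always have $Z_k\leqslant2n\ell\|A_k\|_\op$, so $\zeta\leqslant2n\ell$. Hence $\E_\X\zeta^2\leqslant8\ell^2n^{-2}\leqslant8/n$.

Now fix $k\in\mathcal K$. By \eqref{tb}, $\|\widetilde g_j-b'\|_n\leqslant\widehat p_j+\beta_k+\zeta$ for all $j\geqslant k$. It follows that $\widehat B(k)\leqslant\widehat p_k+2\beta_k+2\zeta$. By the definitions of $\widehat B$ and $\widehat k$,
\[
\|\widetilde g_{\widehat k}-\widetilde g_k\|_n\leqslant\widehat B(k\wedge\widehat k)+\widehat p_{k\vee\widehat k}\leqslant2\big(\widehat B(k)+\widehat p_k\big).
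\]
Therefore $\|\widetilde g_{\widehat k}-b'\|_n\leqslant5(\widehat p_k+\beta_k+\zeta)$. It remains to square and to take expectations. \qed

\subsection{Proof of Corollary \ref{cor}}
For $n\geqslant n_0(s,D)$, we have $\ell\geqslant2D$, and some $k$ satisfies $D/\ell\leqslant s-r_k\leqslant(D+1)/\ell$. With $x=(\log j)/\ell$,
\[
w_j^{(k)}\leqslant j^s\big(\ell^{-1}+xe^{-Dx}\big)\leqslant j^s/D .
\]
So $|b_J|_{w^{(k')}}\leqslant1$ for every $k'\geqslant k$. If moreover $k'\in\mathcal K$, Proposition \ref{risk} and \eqref{bal} give
\begin{equation}\label{bias}
\|A_{k'}b(\X)-b'\|_n-d_{k'}\leqslant\sqrt n\|b-b_J\|_n+\|b'-b_J'\|_n .
\end{equation}
In the other direction, $j^{r_k}\geqslant c_Dj^s$ for $j\leqslant n^2$. Thus $w_j^{(k)}\geqslant c_Dj^s/\ell$ for all $j\leqslant J$, and $w_j^{(k)}\geqslant c_D\alpha j^s$ for $n^\alpha<j\leqslant J$. Consequently
\[
U(\delta w^{(k)})\leqslant U_s(c_D\delta/\ell),\qquad N_{\delta w^{(k)}}(u)\leqslant n^\alpha+N_s(c_D\alpha\delta,u),
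\]
where the second bound is obtained by adding the constraints $t\perp\varphi_j$ for $j\leqslant n^\alpha$. We integrate it over $u\leqslant U(\delta w^{(k)})$ and see that \eqref{cond} implies \eqref{bal}. By monotonicity, $k\in\mathcal K$ and $\delta_k\leqslant2\delta$. The result follows from Theorem \ref{oracle} at this $k$, Proposition \ref{risk} and \eqref{bias}. \qed

\subsection{Proof of Theorem \ref{main}}
We may assume that $D\geqslant1$. Since $s>3/2$, the Sobolev embedding gives $\|b\|_\infty+\|b'\|_\infty\leqslant C$. So $v\leqslant C\leqslant\ell$ for $n$ large.

Let $\varrho$, $\alpha$ and $C_0$ be as in Proposition \ref{var}, and let $\Omega_n$ be the event on which its conclusion holds. Take $\delta=C_4\varrho$, where $C_4\geqslant C_0/(c_D\alpha)$ is a large constant. For $n$ large, \eqref{cond} holds on $\Omega_n$, so Corollary \ref{cor} applies there. Since $f\leqslant K$, \eqref{ladder} gives
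\[
\E\big(n\|b-b_J\|_n^2+\|b'-b_J'\|_n^2\big)\leqslant KD(nJ^{-s}+2J^{1-s})\leqslant C/n .
\]
Hence $\E(\|\widehat b'-b'\|_n^2\mathbf 1_{\Omega_n})\leqslant C\varrho$.

For every design, $\|\widehat b'\|_n^2\leqslant n\|\Y\|_n^2$, so $\E_\X\|\widehat b'-b'\|_n^2\leqslant Cn$. The event $\Omega_n^c$ depends only on $\X$ and has probability at most $n^{-2}$. Its contribution is therefore at most $C/n\leqslant C\varrho$. \qed

\end{document}
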